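# Topological submersions, bundles of controls, and the Lipschitz maximum principle

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study control systems in $\mathbb R^n$ with a complete separable metric space of control values. The right-hand side is bounded, continuous in the control and Lipschitz in the state, and its generalized Jacobian is upper semicontinuous in the state and the control. A Lipschitz function of the terminal state is constrained to lie in a translate of a closed convex set. We prove that wherever the maximum principle fails, the constraint map is locally a projection $\mathbb R^m\times\ell^2\to\mathbb R^m$, up to a homeomorphism for convergence in measure. Over the values that approximate extremals do not approach, it is a locally trivial bundle of Hilbert manifolds. For control-affine systems with Lipschitz drift, $C^1$ control fields and compact control set, we deduce a bang-bang theorem up to homeomorphism and, when the control set is convex, a mountain pass theorem.

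*Key words:* Pontryagin Maximum Principle, Lipschitz, submersion, fiber bundle, Hilbert manifold

## 1 Introduction

The Pontryagin Maximum Principle (PMP, cf. [15]) can be read as an open mapping theorem: if a trajectory admits no multiplier, then every point near its endpoint is reachable. Clarke [7] and Warga [21] established results of this kind for Lipschitz systems. Sussmann [17] obtained the Lipschitz PMP by set separation, and showed that when it fails the reachable set and the target have a whole Lipschitz arc in common.

For a smooth map, the absence of a Lagrange multiplier implies far more than openness or the existence of arcs. The map is a projection in suitable coordinates, its level sets are manifolds and, under a uniformity hypothesis, they form a locally trivial bundle (Ehresmann's theorem; cf. Rabier [16] for infinite dimensions). Our purpose is to show that the absence of a Pontryagin multiplier has the same consequences, in the topological category.

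There are two obstacles. First, the controls need not have a linear structure. A needle variation is one-sided and erases the values it replaces, so it does not define a coordinate. Second, a generalized Jacobian can consist of surjective maps without there being a subspace on which all of them are invertible (cf. Izmailov [11]). Clarke's implicit function theorem is then unavailable, and even in finite dimensions the existence of a continuous right inverse was a long-standing question, settled by Arutyunov, Izmailov and Zhukovskiy [2].

The closest earlier work known to us concerns smooth systems. Dominy and Rabitz [8] and Boarotto and Lerario [5] proved homotopy lifting properties for endpoint maps with unconstrained controls, and Vakhrameev [20] developed a Morse theory for systems of constant rank. In topology, Toruńczyk and West [19] characterized bundles whose fibers are Hilbert cube manifolds. Our fibers are not locally compact, and we construct the trivializations directly.

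We work in $\mathbb R^n$, with a bounded right-hand side that is Lipschitz in the state and continuous in the control. The control values form a complete separable metric space with at least two points. The Clarke Jacobian with respect to the state is assumed to be upper semicontinuous in the state and the control; this is automatic for finite control sets and for control-affine systems with Lipschitz fields. The endpoint constraint is $F(\xi(1))\in C+y$, with $F$ Lipschitz and $C\subseteq\mathbb R^m$ closed and convex. Controls carry the topology of convergence in measure. Our two main results are as follows.

- At every feasible control, either the PMP holds, or the feasible sets, as $y$ varies, are locally the fibers of a projection $V\times\ell^2\to V$ (Theorem 5.3).
- If $y_*$ is not a limit of values of approximate extremals, then the entire feasible sets form a trivial bundle over a neighborhood of $y_*$ (Theorem 5.6).

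For control-affine systems with compact control set $U$, Lipschitz drift and $C^1$ control fields, the hypothesis of the second result holds whenever no extremal of the convexified system has value $y_*$. The feasible sets for $U$ and for its convex hull are then homeomorphic (Theorem 5.10). For convex $U$ we also obtain extremals at mountain pass levels (Corollary 5.9).

The local proof makes an infinite sequence of needle corrections reversible, by recording them in the values of the control on a small set of times. The record disturbs the endpoint in its turn, and later corrections must remove this disturbance. Section 3 constructs coordinates in which this process converges. The idea of replacing a sequence by its successive correction errors goes back to Toruńczyk's factor theorem [18], where the record has no effect on the map. We also use Pitman's path transformation [14] and Warga's smoothing method. The global proof adapts the stretching argument of Kwun [13] and the stabilization method of Anderson and Schori [1].

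Our homeomorphisms are only asserted to be continuous. Unlike [17], we do not allow arbitrary closed targets, for which the conclusion is false (Remark 5.4).

## 2 Preliminaries and background

**Maps over a base.** If two spaces are equipped with maps to $V$, a map between them is *over* $V$ if it commutes with these maps. A map $\Phi:Z\to\mathbb R^m$ is a *topological submersion* at $z$ if some open neighborhood of $z$ is homeomorphic over $\mathbb R^m$ to $V\times\ell^2$, with $V\subseteq\mathbb R^m$ open. It is *trivial over* $V$ if $\Phi^{-1}(V)$ is homeomorphic over $V$ to a product $V\times X$. An *$\ell^2$-manifold* is a separable metrizable space, possibly empty, that is locally homeomorphic to $\ell^2$.

**Measurable maps.** If $X$ is a separable metric space, $L^0(X)$ denotes the space of classes of measurable maps $[0,1]\to X$, with convergence in measure. This convergence can be described by almost everywhere convergent subsequences, so a homeomorphism $X\to X'$ induces one from $L^0(X)$ to $L^0(X')$. On $L^0(\mathbb Z)$ we use the distance $\operatorname{meas}\{\zeta\ne\zeta'\}$.

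We write $\mathcal M$ for the set of measurable subsets of $[0,1]$ modulo null sets. With symmetric difference as addition and norm $|A|=\operatorname{meas}A$, it is a complete metric abelian group. We fix a measure-preserving isomorphism $t\mapsto(\omega(t),\omega'(t))$ from $[0,1]$ onto $[0,1]^2$.

**Summable sequences.** The base point of a pointed metric space $Q$ is denoted by $0$, and $|w|$ is the distance from $w$ to $0$. Products carry the sum metric. The space $\ell^1(Q)$ consists of the sequences $h=(h_j)_{j\ge1}$ with $\|h\|=\sum|h_j|<\infty$. We obtain $h^{[j]}$ from $h$ by replacing all terms after the $j$-th by $0$.

A sequence converges in $\ell^1(Q)$ exactly when it converges termwise and has uniformly small tails. Hence:

(S) *A map $h\mapsto h'$ between subsets of such spaces, possibly depending on parameters, is continuous if every $h'_j$ is continuous and $|h'_j|\le K\sum_i2^{-|i-j|}|h_i|$ for $j\ge2$, with $K$ constant.*

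**Results from infinite-dimensional topology.** A set of functions on $[0,1]$ is *decomposable* if, together with $v$ and $v'$, it contains every function equal to $v$ on a measurable set and to $v'$ on its complement. We will use four known theorems.

(T1) (Bessaga–Pełczyński [3].) *If $U$ is a complete separable metric space with at least two points, then $L^0(U)$ is homeomorphic to $\ell^2$.* In particular, so is $\mathcal M$.

(T2) (Bressan–Colombo [6].) *Let $E$ be a Banach space. A lower semicontinuous map from a separable metric space to the nonempty closed decomposable subsets of $L^1([0,1],E)$ has a continuous selection.*

(T3) (Kadec [12], Toruńczyk [18].) *Every separable infinite-dimensional Banach space is homeomorphic to $\ell^2$. So is $C\times\ell^2$, for every nonempty closed convex $C\subseteq\mathbb R^m$.*

(T4) (Henderson–Schori [10].) *Homotopy equivalent $\ell^2$-manifolds are homeomorphic.* These spaces have the homotopy type of CW complexes, so a weak homotopy equivalence suffices.

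## 3 Coordinates on spaces of controls

**Integer coordinates.** The first lemma turns the passage from one control to another into an invertible operation that can be performed on small sets of times.

**Lemma 3.1** *Let $U$ be as in (T1). Assume that $\eta_*,\hat\eta\in L^0(U)$ differ almost everywhere on $\{\omega'<\delta\}$ for some $\delta>0$. Then there exist a pointed metric space $P$ and a homeomorphism $\Theta:L^0(\mathbb Z)\times P\to L^0(U)$ such that*

*(i) $\Theta(0,0)=\eta_*$ and $\Theta(1,0)=\hat\eta$;*

*(ii) if $\zeta=\zeta'$ on a measurable set $D$, then $\Theta(\zeta,p)=\Theta(\zeta',p)$ on $\omega^{-1}(D)$.*

*Proof.* Using $(\omega,\omega')$ and Fubini's theorem, identify $L^0(U)$ with $L^0(L^0(U))$, the outer variable being $\omega$. Apply (T1) to the inner space and then subtract the image of $\eta_*$. This identifies $L^0(U)$ with $L^0(\ell^2)$, separately for each value of $\omega$. The control $\eta_*$ becomes $0$, and $\hat\eta$ becomes a function $v$ that is almost everywhere nonzero.

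Write each function uniquely as $sv+w$, with $s$ real-valued and $w\perp v$ pointwise. We obtain a homeomorphism onto $L^0(\mathbb R)\times P_0$, where $P_0$ is the space of the functions $w$.

For $\chi\in L^0(\mathbb R/\mathbb Z)$, the integrable real-valued lifts of $\chi$ form a nonempty closed decomposable set. Each of them lies within distance $\int\operatorname{dist}(\chi,\chi')$ of a lift of $\chi'$, so this set is lower semicontinuous in $\chi$. Let $\varsigma$ be a continuous selection, given by (T2). Subtracting the integer-valued function $\varsigma(0)$, we may assume that $\varsigma(0)=0$.

Then $(\zeta,\chi)\mapsto\zeta+\varsigma(\chi)$ is a homeomorphism from $L^0(\mathbb Z)\times L^0(\mathbb R/\mathbb Z)$ onto $L^0(\mathbb R)$. Take $P=L^0(\mathbb R/\mathbb Z)\times P_0$. □

**A real coordinate.** The next construction is Pitman's transformation. Its inversion formula is known (cf. [4]); we also need Lipschitz estimates.

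**Lemma 3.2** *There is a pointed metric space $\mathcal M^\circ$ such that a neighborhood of $0$ in $\mathcal M$ is bi-Lipschitz homeomorphic to a neighborhood of $0$ in $\mathcal M^\circ\times\mathbb R_+$, with base points corresponding.*

*Proof.* For $A\in\mathcal M$ let $X_A(t)=2|A\cap[0,t]|-t$, and let $\mathcal M^\circ=\{A:X_A\le0\}$. Define
$$M(t)=\max_{[0,t]}X_A,\qquad T(A)=\{X_A=M\},\qquad A^\circ=A\setminus T(A),\qquad s=M(1).$$
Almost everywhere, $M'=X_A'=1$ on $T(A)$ and $M'=0$ elsewhere. Hence $T(A)\subseteq A$, $|T(A)|=s$, and $X_{A^\circ}=X_A-2M\le-M$. Thus $A^\circ\in\mathcal M^\circ$ and $s\le-X_{A^\circ}(1)=1-2|A^\circ|$.

Let $N(t)=\min_{[t,1]}(-X_{A^\circ})$, so that $N\ge M$. If $M(t)<s$, evaluation at the first $t'\ge t$ with $X_A(t')=M(t)$ gives $N(t)=M(t)$. Therefore $M=\min(s,N)$, and $(A^\circ,s)$ determines $A$.

Conversely, take $A^\circ\in\mathcal M^\circ$ and $0\le s\le1-2|A^\circ|$, and define $N$ and $M=\min(s,N)$ by these formulas. Then $N(0)=0$, $N(1)\ge s$, and $N'$ is the indicator of $T^\circ=\{N=-X_{A^\circ}\}$, a set essentially disjoint from $A^\circ$. So $M'$ is the indicator of the initial portion $T$ of $T^\circ$ that has measure $s$. For $A=A^\circ\cup T$ we have $X_A=X_{A^\circ}+2M\le M$, with equality almost everywhere on $T$. Hence $M$ is the running maximum of $X_A$. We have shown that $A\mapsto(A^\circ,s)$ is a bijection onto $\{0\le s\le1-2|A^\circ|\}$.

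The set $T(A)$ increases with $A$, and its measure $\max X_A$ is $2$-Lipschitz in $A$. Comparing $A$ and $B$ with $A\cup B$, we get $|T(A)\triangle T(B)|\le2|A\triangle B|$. The same argument applies to $T^\circ$, which is defined for every set $A^\circ$, decreases as $A^\circ$ increases, and has measure $\max_t(X_{A^\circ}(t)-X_{A^\circ}(1))$. Finally, the initial portions of measures $s,s'$ of two sets $D,D'$ are at distance at most $2|D\triangle D'|+|s-s'|$. So the bijection is bi-Lipschitz. □

**Summable coordinates.** We now find infinitely many coordinates, each of which has a small effect when it is the last nonzero one.

**Lemma 3.3** *Given integers $a\ge0$, $b\ge1$, there exist a pointed metric space $Q$, a constant $K_0$, and a homeomorphism $\Sigma$ from an open ball about $0$ in $\ell^1(\mathcal M^a\times\mathbb R^b\times Q)$ onto an open neighborhood of $0$ in $L^0(\mathbb Z)$, such that $\Sigma(0)=0$ and*
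$$\operatorname{dist}\big(\Sigma(h^{[j]}),\Sigma(h^{[j-1]})\big)\le K_0|h_j|.\tag{1}$$

*Proof.* Relabel $\mathbb Z$ as $\{0,1,2,\dots\}$, keeping $0$ fixed. A member of $L^0(\mathbb Z)$ is then a sequence of disjoint sets $D_j=\{\zeta=j\}$, $j\ge1$, and the metric is equivalent to that of $\ell^1(\mathcal M)$.

For $E\in\mathcal M$ with $|E|>0$, let
$$E*B=\{t\in E:\ |E\cap[0,t]|/|E|\in B\}.$$
The map $B\mapsto E*B$ is a bijection from $\mathcal M$ onto the measurable subsets of $E$, and multiplies distances by $|E|$. It is continuous in $E$ when $B$ is a finite union of intervals, and hence jointly continuous, by density. If $E_k\to E$ and $E_k*B_k\to E*B$, then
$$|E_k|\,|B_k\triangle B|=|(E_k*B_k)\triangle(E_k*B)|\to0,$$
so the inverse operation is jointly continuous too.

Given $(B_j)\in\ell^1(\mathcal M)$ with all $|B_j|<1$, put
$$E_0=[0,1],\qquad D_j=E_{j-1}*B_j,\qquad E_j=E_{j-1}\setminus D_j.$$
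This is a bijection onto the open set of those $\zeta$ for which $\gamma=\operatorname{meas}\{\zeta=0\}$ is positive, and $\gamma=\prod(1-|B_j|)$. It is termwise continuous in both directions, and $\gamma|B_j|\le|D_j|\le|B_j|$. Hence it is a homeomorphism. It commutes with truncation, so it satisfies (1) with constant $1$.

Now group the $B_j$ in consecutive blocks of length $a+2b$. By Lemma 3.2 and the map $(s,s')\mapsto(s-s',\min(s,s'))$, the space $\mathcal M^2$ is bi-Lipschitz homeomorphic near $0$ to $\mathbb R\times\mathbb R_+\times(\mathcal M^\circ)^2$. Apply this to $b$ pairs in each block, and take $Q=(\mathbb R_+\times(\mathcal M^\circ)^2)^b$. □

## 4 Corrections, submersions, and bundles

**Reversible correction.** Let $G=\mathcal M^a\times\mathbb R^b$, written additively. Let $P,Q$ be pointed metric spaces, and let $H=\ell^1(G\times\mathbb R^m\times Q)$.

**Theorem 4.1** *Let $\Psi$ be a continuous $\mathbb R^m$-valued map defined near $0$ in $G\times H\times P$. Assume that there are $K\ge1$ and a continuous $G$-valued map $S$, defined near $0$ in $G\times H\times P\times\mathbb R^m$, such that near $0$*

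*(a) $|\Psi(g,h,p)-\Psi(g',h,p)|\le K|g-g'|$;*

*(b) $|\Psi(g,h^{[j]},p)-\Psi(g,h^{[j-1]},p)|\le|h_j|/(8K)$ for all $j$;*

*(c) $S=S(g,h,p,e)$ satisfies $|S|\le K|e|$ and $|\Psi(g+S,h,p)-\Psi(g,h,p)-e|\le|e|/4$.*

*Then there is a homeomorphism, with first component $\Psi$, from an open neighborhood of $0$ onto an open neighborhood of $(\Psi(0),0)$ in $\mathbb R^m\times(G\times H\times P)$, sending $0$ to $(\Psi(0),0)$.*

*Proof.* Write $h_j=(k_j,a_j,w_j)$ and $g_j=g-\sum_{i>j}k_i$. We use $(g_0,h,p)$ as coordinates, so that $g_j=g_{j-1}+k_j$ and $g_j\to g$. Put
$$Y_j=\Psi(g_j,h^{[j]},p),\qquad Y_j^-=\Psi(g_j,h^{[j-1]},p),$$
$$e_0=0,\qquad e_j=a_j+Y_j^--Y_j.$$
Define $h'_j=(k'_j,a'_j,w_j)$ by
$$k'_j=k_j-S(g_{j-1},h^{[j-1]},p,e_{j-1}),\qquad a'_j=a_j+Y_j^--Y_{j-1}-e_{j-1}.\tag{2}$$
By (b), $|e_j|\le2|h_j|$. Then (a) and (c) give $|h'_j|\le K_1(|h_j|+|h_{j-1}|)$ for a constant $K_1$, where $h_0=0$. By (S), the map $T(g_0,h,p)=(g_0,h',p)$ is continuous near $0$. Since $a'_j=(Y_j+e_j)-(Y_{j-1}+e_{j-1})$, summation gives
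$$\Psi(g,h,p)=\Psi(g_0,0,p)+\sum_ja'_j.\tag{3}$$

Now let $(g_0,h',p)$ be given. As $Y_j^-$ does not involve $a_j$, equations (2) determine $k_1,a_1,k_2,a_2,\dots$ successively and continuously. We have $g_j=g_{j-1}+S+k'_j$, so (a) and (c) imply
$$|k_j|\le|k'_j|+K|e_{j-1}|,\qquad |a_j|\le|a'_j|+K|k'_j|+\tfrac14|e_{j-1}|.$$
Thus $|h_j|\le2K(|h'_j|+|e_{j-1}|)$. By (b),
$$|e_j|\le|a_j|+\frac{|h_j|}{8K}\le2K|h'_j|+\tfrac12|e_{j-1}|.$$
It follows that $|e_j|+|h_j|\le K_2\sum_{i\le j}2^{i-j}|h'_i|$ for a constant $K_2$. When $(g_0,h',p)$ is small, these bounds show inductively that the recursion stays in the region where the hypotheses hold. They also show that $h\in H$ and, by (S), that the resulting map $T'$ is continuous.

Both $T$ and $T'$ fix $0$ and are defined on a small open ball $D$ about $0$. They are mutually inverse homeomorphisms between the open sets $D\cap T^{-1}(D)$ and $D\cap T'^{-1}(D)$.

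Finally, replace the coordinate $a'_1$ by the right-hand side of (3), and renumber $a'_2,a'_3,\dots$ starting from $1$. This is again a homeomorphism, and yields the required map. □

**From tubes to products.** The passage from local to global triviality needs two lemmas.

**Lemma 4.2** *Let $X,X'$ be spaces over $V$, let $H$ be a Banach space, and let $\kappa>1$, $\delta>0$. Put $A_i=X\times\{\|k\|<\kappa^i\delta\}$ and $B_i=X'\times\{\|k\|<\kappa^i\delta\}$. Assume that $\Xi:A_9\to X'\times H$ and $\Xi':B_9\to X\times H$ are continuous maps over $V$ such that*
$$\Xi(A_i)\subseteq B_{i+1},\quad\Xi'(B_i)\subseteq A_{i+1}\quad(0\le i\le8),$$
*and that $\Xi'\Xi$ and $\Xi\Xi'$ are the identity on $A_8$ and $B_8$. Then $X\times H$ and $X'\times H$ are homeomorphic over $V$.*

*Proof.* Call a homeomorphism *radial* if it only changes the length of $k$, by an increasing homeomorphism of $\mathbb R_+$. Choose a radial homeomorphism $\alpha$ of $X\times H$ that multiplies $k$ by $\kappa^4$ on $A_0$ and is the identity outside $A_5$.

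The map $\Xi\alpha\Xi'$ sends $B_7$ into itself and is the identity on $B_7\setminus B_6$. Extend it by the identity to a map $\tilde\alpha$ of $X'\times H$. It is a homeomorphism, whose inverse is obtained in the same way from $\alpha^{-1}$.

Choose a radial homeomorphism $\beta$ of $X'\times H$ that is the identity on $B_1$ and multiplies $k$ by $\kappa^5$ outside $B_2$. Let $\gamma=\beta\tilde\alpha$ and $\mu(x,k)=(x,\kappa^{-4}k)$. Then $\gamma\,\Xi\,\mu=\Xi$ on $A_0$. The maps $\gamma^j\Xi\mu^j$ are therefore compatible open embeddings of the sets $\mu^{-j}(A_0)$, which increase to $X\times H$.

Moreover, $\gamma\,\Xi(A_0)=\beta\,\Xi(A_4)\supseteq\beta(B_3)=B_8$, and $\gamma(B_i)=B_{i+5}$ for $i\ge6$. So the images exhaust $X'\times H$. □

**Lemma 4.3** *Let $Z$ be a separable metric space, and let $\Phi:Z\to\mathbb R^m$ be a topological submersion at every point. Then $Z\times\ell^2$ is homeomorphic to $Z$ over $\mathbb R^m$.*

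*Proof.* By (T1) we may replace $\ell^2$ by $\mathcal M$. All homeomorphisms below are over $\mathbb R^m$.

First let $W\subseteq\mathbb R^m\times\mathcal M$ be open, and let an open cover of $W$ be given. We construct a homeomorphism $\mu:W\times\mathcal M\to W$ such that $w$ and $\mu(w,D)$ always lie in a common member of the cover.

Let $4\tau(w)$ be the supremum of the radii $\le1$ of the balls about $w$ that lie in a member of the cover, with $\tau=0$ outside $W$. This function is $\frac14$-Lipschitz. Hence, for $w=(y,A)\in W$, the equation
$$s=\tau(y,A\setminus[0,s])$$
has a unique solution. It is continuous in $w$, satisfies $0<s\le\frac43\tau(w)$, and is unaffected by changes of $A$ inside $[0,s]$. Obtain $\mu(w,D)$ by compressing $A\cap[0,s]$ affinely into $[0,s/2]$ and placing an affine copy of $D$ in $[s/2,s]$. Since $s$ can be read from the result, $\mu$ is a homeomorphism with the stated property.

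Now choose a countable locally finite partition of unity $\{\varphi_k\}$ on $Z$, with $\operatorname{supp}\varphi_k$ contained in a submersion chart $O_k$. As with $\tau$, we can find a positive $\frac14$-Lipschitz function $\epsilon$ on $Z$ such that the ball of radius $4\epsilon(z)$ about $z$ meets only finitely many supports, and lies in $O_k$ whenever $z\in\operatorname{supp}\varphi_k$. Let
$$Z_k=\{(z,D)\in Z\times\mathcal M:\ D\subseteq[0,\varphi_1(z)+\dots+\varphi_k(z)]\},\qquad Z_0=Z.$$
We construct homeomorphisms $\mu_k:Z_k\to Z_{k-1}$ that are the identity where $\varphi_k=0$ and move the coordinate $z$ by at most $2^{-k}\epsilon(z)$. The Lipschitz bound for $\epsilon$ then implies that $M_k=\mu_1\cdots\mu_k$ moves $z$ to a point $z'$ with
$$d(z,z')\le\tfrac43\epsilon(z),\qquad d(z,z')\le2\epsilon(z').\tag{4}$$

Suppose that $M_{k-1}$ has been constructed. By (4), it maps the open set $W=\{\varphi_k>0\}\subseteq Z_{k-1}$ into $O_k$, so the first construction applies to $W$. Rescaling the part of $D$ in the last interval, of length $\varphi_k(z)$, identifies $\{\varphi_k>0\}\subseteq Z_k$ with $W\times\mathcal M$. Use $\mu$ on this set, with a cover so fine that $d(\mu(w,D),w)$ is at most $2^{-k}\epsilon(z)$ and at most half the distance from $w$ to $Z_{k-1}\setminus W$. The second bound ensures that the extension by the identity, and its inverse, are continuous at the boundary. This defines $\mu_k$.

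By local finiteness, each point of $Z\times\mathcal M$ has a neighborhood on which $M_k$ is defined and independent of $k$ for large $k$. By (4), the same holds for $M_k^{-1}$ on the ball of radius $\epsilon(z_0)$ about any $z_0\in Z$. The limits are mutually inverse homeomorphisms. □

**A criterion for global triviality.**

**Theorem 4.4** *Let $Z$ be a closed subset of a nonzero separable Banach space $\mathcal B$, let $\Phi:Z\to\mathbb R^m$ be Lipschitz, and let $V_0$ be an open neighborhood of $y_*$. Assume that*

*(a) there is a continuous $r:\mathcal B\to Z$ with $\|r(w)-w\|\le2\operatorname{dist}(w,Z)$;*

*(b) there is a continuous $R:\Phi^{-1}(V_0)\times V_0\to Z$ with $\Phi(R(z,y))=y$ and $\|R(z,y)-z\|\le K|y-\Phi(z)|$, for a constant $K$;*

*(c) $\Phi$ is a topological submersion at every point of $\Phi^{-1}(V_0)$.*

*Then $\Phi$ is trivial over a ball about $y_*$.*

*Proof.* Write $X_y=\Phi^{-1}(y)$. By (b), either all the fibers over $V_0$ are empty, and there is nothing to prove, or none is. In the latter case, $\rho_y(w)=R(r(w),y)$ is defined and jointly continuous when $|y-y_*|$ and $\operatorname{dist}(w,X_y)$ are less than some fixed positive number. It lies in $X_y$ and satisfies $\|\rho_y(w)-w\|\le K_1\operatorname{dist}(w,X_y)$.

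Let $H=\ell^1(\mathcal B)$. For $x\in X_y$ and small $k\in H$, define
$$w_j=x-\sum_{i>j}2^{-i}k_i\quad(j\ge0),\qquad t_j=2^j\big(w_j-\rho_y(w_{j-1})\big)\quad(j\ge1).$$
Then
$$\|t_j\|\le\|k_j\|+K_1\sum_{i\ge j}2^{j-i}\|k_i\|.$$
Given another value $y'$ near $y_*$, define
$$w'_0=w_0,\qquad w'_j=\rho_{y'}(w'_{j-1})+2^{-j}t_j,\qquad k'_j=2^j(w'_j-w'_{j-1}).$$
We have $\operatorname{dist}(w'_0,X_{y'})\le\|k\|+K|y-y'|$ and $\operatorname{dist}(w'_j,X_{y'})\le2^{-j}\|t_j\|$ for $j\ge1$. So the recursion is defined, and $\|k'_j\|\le\|t_j\|+2K_1\|t_{j-1}\|$ for $j\ge2$. It follows that $w'_j$ converges to a point $x'\in X_{y'}$, and that
$$\|k'\|\le K_2(\|k\|+|y-y'|)$$
for a constant $K_2\ge1$. By (S), the map $(x,k,y')\mapsto(x',k')$ is continuous. Interchanging $y$ and $y'$ inverts it, because $(x,k)$ and $(x',k')$ give rise to the same pair $(w_0,t)$.

Let $V$ be the ball of radius $\delta$ about $y_*$. For small $\delta$, the maps just constructed between the fibers over $y_*$ and $y\in V$ satisfy Lemma 4.2, with $X=V\times X_{y_*}$, $X'=\Phi^{-1}(V)$ and $\kappa=2K_2$. Hence $V\times X_{y_*}\times H$ is homeomorphic to $\Phi^{-1}(V)\times H$ over $V$.

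By (T3) and Lemma 4.3, $\Phi^{-1}(V)\times H$ is homeomorphic to $\Phi^{-1}(V)$ over $V$. This proves triviality. □

## 5 The maximum principle

We consider the system
$$\dot\xi(t)=f(\xi(t),\eta(t),t)\quad\text{for a.e. }t\in[0,1],\qquad\xi(0)=x_0\in\mathbb R^n,$$
under the following hypotheses.

(H1) *$U$ is a complete separable metric space with at least two points. We normalize its metric so that $d_U\le1$.*

(H2) *$f:\mathbb R^n\times U\times[0,1]\to\mathbb R^n$ is continuous in $(x,u)$, measurable in $t$, bounded by $L$, and $L$-Lipschitz in $x$.*

(H3) *For almost every $t$, the Clarke generalized Jacobian $\partial_xf(x,u,t)$ has closed graph as a function of $(x,u)$.*

(H4) *$F:\mathbb R^n\to\mathbb R^m$ is Lipschitz, and $C\subseteq\mathbb R^m$ is nonempty, closed and convex.*

Let $\mathcal U=L^0(U)$, and let $\xi_\eta$ be the trajectory of $\eta\in\mathcal U$. We give $\mathcal U$ the metric
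$$d(\eta,\eta')=\int_0^1\Big(d_U(\eta(t),\eta'(t))+\max_{|x-x_0|\le L}|f(x,\eta(t),t)-f(x,\eta'(t),t)|\Big)dt.\tag{5}$$
It is complete, induces convergence in measure, and is at most $(1+2L)\operatorname{meas}\{\eta\ne\eta'\}$.

Let $Z=\mathcal U\times C$, and define the *constraint map*
$$\Phi:Z\to\mathbb R^m,\qquad\Phi(\eta,c)=F(\xi_\eta(1))-c.$$
By Gronwall's inequality, $\Phi$ is Lipschitz. Its fiber over $y$ is naturally homeomorphic to the feasible set $\{\eta:F(\xi_\eta(1))\in C+y\}$. When $F$ is the identity and $C=\{0\}$, it is the endpoint map.

For $\varepsilon\ge0$, let $\partial^\varepsilon F(x)$ and $\partial_x^\varepsilon f(x,u,t)$ be the closed convex hulls of the generalized Jacobians at the points $x'$ with $|x'-x|\le\varepsilon$ (cf. [9]). An *$\varepsilon$-adjoint pair* at $z=(\eta,c)$ consists of a unit row vector $q$ and an absolutely continuous $\pi$ such that
$$\dot\pi=-\pi A,\qquad\pi(1)\in q\,\partial^\varepsilon F(\xi_\eta(1)),$$
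for a measurable selection $A(t)\in\partial_x^\varepsilon f(\xi_\eta(t),\eta(t),t)$. For $z'=(\eta',c')$ we define
$$\Gamma(z,z';q,\pi)=\int_0^1\pi(t)\big(f(\xi_\eta(t),\eta'(t),t)-f(\xi_\eta(t),\eta(t),t)\big)dt-q(c'-c).$$
This is continuous in all its arguments, with uniform convergence for $\pi$.

We call $z$ an *$\varepsilon$-extremal* if it has an $\varepsilon$-adjoint pair for which $\Gamma\le\varepsilon$ whenever $|c'-c|\le1$. An *extremal* is a $0$-extremal. Since $U$ is separable and $C$ is convex, this is the usual conclusion of the Lipschitz PMP: for some $0$-adjoint pair,
$$\pi(t)f(\xi_\eta(t),\eta(t),t)=\max_{u\in U}\pi(t)f(\xi_\eta(t),u,t)\ \text{ a.e.},\qquad-q\in N_C(c),$$
where $N_C(c)$ is the normal cone.

**Lemma 5.1** *Assume (H1)–(H4). Let $z_k\to z$ and $\varepsilon_k\to0$, and let $(q_k,\pi_k)$ be an $\varepsilon_k$-adjoint pair at $z_k$. Then a subsequence converges to a $0$-adjoint pair at $z$.*

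*Proof.* We may assume that $\eta_k\to\eta$ almost everywhere, $q_k\to q$, $\pi_k\to\pi$ uniformly, and $A_k\to A$ weakly in $L^2$. Then $\dot\pi=-\pi A$. By (H3), the distance from $A_k(t)$ to the compact convex set $\partial_xf(\xi_\eta(t),\eta(t),t)$ tends to $0$ almost everywhere. Mazur's lemma puts $A(t)$ in that set. The terminal condition follows from the upper semicontinuity of $\partial F$. □

We next construct corrections that depend continuously on the control. Let $z^i=(\eta^i,c^i)\in Z$ for $0\le i\le N$. For $\lambda\ge1$ and $\sigma\in\mathbb R_+^N$ with $|\sigma|=\sum\sigma_i\le1/N$, define the disjoint sets
$$T_i=\Big\{s\in[0,1]:\ \tfrac{i-1}N\le\lambda s-\lfloor\lambda s\rfloor<\tfrac{i-1}N+\sigma_i\Big\},\qquad1\le i\le N.$$
They satisfy $|T_i|\le2\sigma_i$. Let $z^{\sigma,\lambda}$ be the point of $Z$ whose control equals $\eta^i$ on $\omega^{-1}(T_i)$ and $\eta^0$ elsewhere, and whose second component is $c^\sigma=c^0+\sum\sigma_i(c^i-c^0)$.

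**Lemma 5.2** *Assume (H1)–(H4). Let $z^0,\dots,z^N$ depend continuously on a point $v$ of a metric space, with the differences $c^i-c^0$ bounded. Assume that, for some $\varepsilon>0$,*
$$\max_{1\le i\le N}\Gamma(z^0(v),z^i(v);q,\pi)\ge\varepsilon\tag{6}$$
*for every $v$ and every $\varepsilon$-adjoint pair at $z^0(v)$. Then there are $K,r_0>0$ and continuous functions $\sigma(v,e)$, $\lambda(v,e)$, defined for $0<|e|<r_0$, such that $|\sigma|\le K|e|$ and $z^\sharp=z^{\sigma,\lambda}$ satisfies*
$$|\Phi(z^\sharp)-\Phi(z^0)-e|\le|e|/4,\qquad d(z^\sharp,z^0)\le K|e|.\tag{7}$$
*In particular, $z^\sharp$ extends continuously to $e=0$, with value $z^0$.*

*Proof.* Let $f^\rho,F^\rho$ be mollifications in $x$ at radius $\rho$, with no smoothing when $\rho=0$. Write $f_i^\rho(x,t)=f^\rho(x,\eta^i(t),t)$. Let $\xi^{\rho,\sigma}$ solve
$$\dot\xi=f_0^\rho(\xi,t)+\sum_i\sigma_i(f_i^\rho-f_0^\rho)(\xi,t),\qquad\xi(0)=x_0,$$
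and let $\Psi^\rho(\sigma)=F^\rho(\xi^{\rho,\sigma}(1))-c^\sigma$. Uniformly in $v$, Gronwall's inequality gives
$$\|\xi^{\rho,\sigma}-\xi_{\eta^0}\|_\infty\le K_1(\rho+|\sigma|),\qquad|\Psi^\rho(\sigma)-\Psi^0(\sigma)|\le K_1\rho.$$

For $\rho>0$, the map $\Psi^\rho$ is smooth, and its derivatives are continuous in $(\sigma,\rho,v)$. Given a unit vector $q$, let $\pi$ solve
$$\dot\pi=-\pi\,D_xf_0^\rho(\xi^{\rho,\sigma},t),\qquad\pi(1)=q\,DF^\rho(\xi^{\rho,\sigma}(1)).$$
If $\rho+|\sigma|$ is small, then $(q,\pi)$ is an $\varepsilon$-adjoint pair at $z^0$. The matrix in this equation differs from that of the variational equation of $\xi^{\rho,\sigma}$ by at most $2L|\sigma|$. Hence
$$q\,\partial_i\Psi^\rho(\sigma)=\Gamma(z^0,z^i;q,\pi)+O(\rho+|\sigma|),$$
uniformly in $v$ and $q$. By (6), for $\rho+|\sigma|$ below a fixed threshold, the convex hull of the columns of $D\Psi^\rho(\sigma)$ contains the ball of radius $\varepsilon/2$ about $0$.

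If $w$ is interior to the convex hull of the columns $M_i$ of a matrix $M$, there is a probability vector $b(M,w)$, smooth in $(M,w)$, with $Mb=w$. Indeed, take $b_i$ proportional to $\exp(qM_i)$, where $q$ minimizes $\log\sum_i\exp(qM_i)-qw$. This function is coercive and has positive definite Hessian.

Put $\rho=|e|/(16K_1)$ and solve
$$\frac{d\sigma}{ds}=\frac{4|e|}\varepsilon\,b\Big(D\Psi^\rho(\sigma),\frac{\varepsilon e}{4|e|}\Big),\qquad\sigma(0)=0.$$
The solution is nonnegative and has $|\sigma(s)|=4s|e|/\varepsilon$, so it exists on $[0,1]$ when $|e|$ is less than a suitable $r_0$. Its terminal value $\sigma(v,e)$ is continuous, and $\Psi^\rho(\sigma(v,e))=\Psi^\rho(0)+e$. Therefore
$$|\Psi^0(\sigma(v,e))-\Phi(z^0)-e|\le|e|/8.$$

As $\lambda\to\infty$, the indicator of $\omega^{-1}(T_i)$ tends weakly-$*$ to $\sigma_i$, so $\Phi(z^{\sigma,\lambda})\to\Psi^0(\sigma)$. The map $(z^0,\dots,z^N,\sigma)\mapsto z^{\sigma,\lambda}$ is locally Lipschitz, uniformly in $\lambda\ge1$. Hence every $(v,e)$ has a neighborhood on which the error is at most $|e|/8$ for all $\lambda$ above some threshold. Average these thresholds by a partition of unity. The resulting continuous function $\lambda(v,e)$ is at least one of the thresholds valid at $(v,e)$, and (7) follows. □

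### 5.1 The maximum principle as a submersion theorem

**Theorem 5.3** *Assume (H1)–(H4), and let $z_*=(\eta_*,c_*)\in Z$. Then either $z_*$ is an extremal, or there exist open neighborhoods $\mathcal N$ of $z_*$ and $V$ of $\Phi(z_*)$, and a homeomorphism*
$$\mathcal N\longrightarrow V\times\ell^2$$
*whose first component is $\Phi$.*

*Proof.* Assume that $z_*$ is not an extremal.

*Step 1: a comparison control.* By Lemma 5.1, the $0$-adjoint pairs at $z_*$ form a compact set. Hence there are finitely many points $\bar z^i=(\bar\eta^i,\bar c^i)$, $1\le i\le N$, such that $\max_i\Gamma(z_*,\bar z^i;q,\pi)$ has a positive lower bound on that set.

Divide $[0,1]$ into $M(N+1)$ equal intervals, and assign them cyclically to sets $J_1,\dots,J_{N+1}$. Let $\hat\eta$ equal $\bar\eta^i$ on $\omega^{-1}(J_i)$ for $i\le N$, and $\eta_*$ elsewhere. Then modify $\hat\eta$ on $\{\omega'<\delta\}$ so that it differs from $\eta_*$ there; this is possible because $U$ has at least two points.

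Let $\hat z^i$ have control $\hat\eta$ on $\omega^{-1}(J_i)$ and $\eta_*$ elsewhere, and second component $\hat c^i=c_*+(\bar c^i-c_*)/(N+1)$. The indicator of $\omega^{-1}(J_i)$ tends weakly-$*$ to $1/(N+1)$ as $M\to\infty$. So, as $M\to\infty$ and $\delta\to0$,
$$\Gamma(z_*,\hat z^i;q,\pi)\to\frac{\Gamma(z_*,\bar z^i;q,\pi)}{N+1},$$
uniformly on the compact set of adjoint pairs. Fix $M$ and $\delta$ so that
$$\max_i\Gamma(z_*,\hat z^i;q,\pi)>0\quad\text{for every $0$-adjoint pair at }z_*.\tag{8}$$

*Step 2: corrections.* Apply Lemma 3.1 to $\eta_*$ and $\hat\eta$. For $z=(\Theta(\zeta,p),c)$, let $\zeta^i$ be obtained from $\zeta$ by interchanging the values $2l$ and $2l+1$ on $J_i$, for every integer $l$. Define the continuous maps
$$z^0(z)=z,\qquad z^i(z)=(\Theta(\zeta^i,p),\hat c^i).$$
Then $z^i(z_*)=\hat z^i$. By (8) and Lemma 5.1, condition (6) holds near $z_*$ for some $\varepsilon>0$. So Lemma 5.2 supplies $z^\sharp(z,e)$.

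By Lemma 3.1(ii), passing from $z$ to $z^\sharp$ leaves $p$ unchanged. It changes only $c$ and the last binary digit of $\zeta$ on $\bigcup_i(T_i\cap J_i)$, both by amounts $O(|e|)$.

*Step 3: a chart.* Let $J=J_1\cup\dots\cup J_N$, and fix two disjoint intervals $J',J''\subseteq J_{N+1}$. We identify finite unions of intervals with $[0,1]$ by translation and rescaling. On $J$, write $\zeta=2\zeta'+1_A$. We keep $A\in\mathcal M$ as a coordinate and adjoin $\zeta'$ to the parameter $p$.

Let $d_0=\dim C$. If $c_*$ is in the relative interior of $C$, let $x\in\mathbb R^{d_0}$ be affine coordinates for $c$ centered at $c_*$, and put $g=(A,x)$.

Otherwise, $C$ is near $c_*$ the epigraph of a Lipschitz function in its affine hull. So $c$ has bi-Lipschitz coordinates $(x,s)\in\mathbb R^{d_0-1}\times\mathbb R_+$ centered at $c_*$. On $J'$, write $\zeta=2\zeta''+1_B$, and let $(B^\circ,s')$ be the coordinates of $B$ given by Lemma 3.2. Let $\tilde B\in\mathcal M$ be the set with coordinates $(B^\circ,s)$. Put $g=(A,\tilde B,x)$, and adjoin $\zeta''$ and $s'$ to $p$.

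In both cases $g$ ranges over a neighborhood of $0$ in a group $G=\mathcal M^a\times\mathbb R^b$. By Lemmas 3.1(ii) and 3.2, $\Phi$ is Lipschitz in $g$. Also, $z^\sharp$ differs from $z$ only in $g$, and the difference $S=g^\sharp-g$ is continuous and $O(|e|)$. Fix $K\ge1$ that serves for both estimates.

Choose an interval $I\subseteq J''$ of length $\mu$. By Lemma 3.3, the rescaled restriction of $\zeta$ to $I$ is described near $0$ by a coordinate $h\in H=\ell^1(G\times\mathbb R^m\times Q)$. Adjoin all remaining values of $\zeta$ to $p$, and continue to call the parameter space $P$. We now have a homeomorphism between open neighborhoods of $z_*$ in $Z$ and of $0$ in $G\times H\times P$.

*Step 4: conclusion.* In this chart, $\Phi$ satisfies conditions (a) and (c) of Theorem 4.1, with a constant $K$ independent of $\mu$. By (1), replacing $h^{[j-1]}$ by $h^{[j]}$ changes the control on a set of measure at most $\mu K_0|h_j|$. So (b) holds if $\mu$ is small enough.

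Theorem 4.1 now gives a homeomorphism, with first component $\Phi$, from an open neighborhood of $z_*$ onto an open neighborhood of $(\Phi(z_*),z_*)$ in $\mathbb R^m\times Z$, taking $z_*$ to that point. By (T1) and (T3), $Z$ is homeomorphic to $\ell^2$. The image therefore contains a product neighborhood $V\times W$ with $W$ homeomorphic to $\ell^2$. Let $\mathcal N$ be its preimage. □

**Remark 5.4** Take $C=\{0\}$ and assume that $(\eta_*,0)$ is not an extremal. Then, for any set $S$, the controls with $F(\xi_\eta(1))\in S$ form near $\e_*$ a copy of $(S\cap V)\times\ell^2$. If $S=\{0,1,\frac12,\frac13,\dots\}$, $m=1$ and $\Phi(\eta_*,0)=0$, this space is not locally connected. Hence Theorem 5.3 cannot extend to all closed sets $C$, whatever normal cone is used.

**Remark 5.5** In [17], $U$ has no topology, and the bounds on $f$ are integrable in time and imposed only near the reference trajectory. For open subsets of $\mathbb R^n$, Theorem 5.3 applies to the variations considered there. Given values $u_1,\dots,u_N$, use the discrete control set $\{*,u_1,\dots,u_N\}$, with $f(x,*,t)=f(x,\eta_*(t),t)$. A cutoff outside a tube and a change of time then give (H1)–(H3).

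### 5.2 The maximum principle as a fibration theorem

We call $y\in\mathbb R^m$ *uniformly regular* if, for some $\varepsilon>0$, no $\varepsilon$-extremal $z$ satisfies $|\Phi(z)-y|<\varepsilon$. Such values form an open set. The condition is the analogue of Rabier's condition for smooth maps [16].

**Theorem 5.6** *Assume (H1)–(H4). Then $\Phi$ is trivial over a ball about every uniformly regular value, and the fibers over that ball are $\ell^2$-manifolds.*

*Proof.* Let $y_*$ be uniformly regular, with constant $\varepsilon$, and let $Y=\{z:|\Phi(z)-y_*|<\varepsilon\}$. We verify the hypotheses of Theorem 4.4. Condition (c), and the assertion about the fibers, follow from Theorem 5.3.

To prove (a), embed $U$ isometrically in a separable Banach space $E_0$. Let $E$ be the product of $E_0$ with the space of continuous $\mathbb R^n$-valued functions on $\{|x-x_0|\le L\}$, and put $\iota_t(u)=(u,f(\cdot,u,t))$. By (5), the map $\eta\mapsto\iota_\cdot(\eta(\cdot))$ identifies $\mathcal U$ isometrically with a closed decomposable subset of $L^1([0,1],E)$, whose members are uniformly bounded.

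For $w\in L^1([0,1],E)$, let $\delta_w(t)=\operatorname{dist}(w(t),\iota_t(U))$. Using a countable dense subset of $U$, one sees that $\operatorname{dist}(w,\mathcal U)=\int\delta_w$, and that for $w\notin\mathcal U$ the set
$$\{v\in\mathcal U:\ \|v(t)-w(t)\|<\delta_w(t)+\operatorname{dist}(w,\mathcal U)\ \text{a.e.}\}$$
is nonempty. It is decomposable. It is also lower semicontinuous in $w$: if $v$ belongs to it and $w_k\to w$, then the inequality for $w_k$ fails only on sets whose measures tend to $0$, and we can alter $v$ on those sets.

Apply (T2) to the closures, and extend the selection by the identity on $\mathcal U$. Together with the nearest point projection onto $C$, this gives the map $r$ on $\mathcal B=L^1([0,1],E)\times\mathbb R^m$.

To prove (b), note that the components $c$ of the points of $Y$ are bounded. Let $C_0\subseteq C$ be a bounded set containing every point of $C$ within distance $1$ of one of them. The triples $(\xi_\eta,q,\pi)$ that arise from $\varepsilon$-adjoint pairs form a totally bounded set for uniform convergence. The functions
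$$(\xi,q,\pi)\mapsto\int_0^1\pi f(\xi,\eta',t)\,dt-qc',\qquad(\eta',c')\in\mathcal U\times C_0,$$
are uniformly Lipschitz on this set. Their supremum is therefore within $\varepsilon/2$ of the maximum of finitely many of them, corresponding to points $z^1,\dots,z^N$. Since $Y$ contains no $\varepsilon$-extremal, (6) holds on $Y$, with $z^0(z)=z$, these constant $z^i$, and $\varepsilon/2$ in place of $\varepsilon$.

Let $z^\sharp$ and $r_0$ be given by Lemma 5.2, and let $V_0$ be the ball of radius $\frac14\min(\varepsilon,r_0)$ about $y_*$. For $\Phi(z),y\in V_0$, define
$$z_0=z,\qquad z_{k+1}=z^\sharp(z_k,y-\Phi(z_k)).$$
By (7), $|\Phi(z_k)-y|\le4^{-k}|\Phi(z)-y|$, so the iteration stays in $Y$. It converges uniformly to a continuous map $R(z,y)$ that satisfies (b). □

For an important class of systems, approximate extremals can be replaced by exact ones. Consider the hypothesis

(H5) *$U$ is a compact subset of a Euclidean space with at least two points, and $f(x,u,t)=f_0(x,t)+g(x,t)u$. The maps $f_0$ and $g$ are bounded, measurable in $t$ and uniformly Lipschitz in $x$, and $g$ is of class $C^1$ in $x$.*

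Then (H1)–(H3) hold both for $U$ and for its convex hull $\operatorname{co}U$.

**Proposition 5.7** *Assume (H4) and (H5). If no extremal of the system with control set $\operatorname{co}U$ has value $y$, then $y$ is uniformly regular for both $U$ and $\operatorname{co}U$.*

*Proof.* Let $z_k$ be $\frac1k$-extremals of either system, with $\Phi(z_k)\to y$. Pass to a subsequence along which $\eta_k\to\eta$ and $A_k\to A$ weakly in $L^2$, and $c_k,q_k,\pi_k$ converge to $c,q,\pi$. Then $\eta$ has values in $\operatorname{co}U$, and $\xi_{\eta_k}\to\xi=\xi_\eta$ uniformly. Thus $\Phi(\eta,c)=y$.

The distance from $A_k(t)-D_xg(\xi(t),t)\eta_k(t)$ to $\partial_xf_0(\xi(t),t)$ tends to $0$ almost everywhere. By Mazur's lemma, $A(t)\in\partial_xf(\xi(t),\eta(t),t)$, so $(q,\pi)$ is a $0$-adjoint pair. Since $f$ is affine in $u$, the inequalities $\Gamma\le\frac1k$ pass to the limit for every $U$-valued $\eta'$ and every $c'\in C$ with $|c'-c|<1$. The maxima of the Hamiltonian over $U$ and $\operatorname{co}U$ agree, so $(\eta,c)$ is an extremal. □

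### 5.3 The maximum principle for optimal control

Consider the problem of minimizing $J(\eta)=\varphi(\xi_\eta(1))$ subject to $\psi(\xi_\eta(1))\in S$. We assume that $\varphi,\psi$ are Lipschitz and that $S$ is nonempty, closed and convex. Let $\mathcal A_\alpha$ be the set of feasible controls with $J\le\alpha$.

Take $F=(\varphi,\psi)$ and $C=\,]-\infty,0]\times S$. Then $\mathcal A_\alpha$ is the fiber of $\Phi$ over $(\alpha,0)$. An extremal in this fiber satisfies the PMP with $q=(-\pi_0,\nu)\ne0$, where
$$\pi_0\ge0,\qquad\pi_0(J(\eta)-\alpha)=0,\qquad-\nu\in N_S(\psi(\xi_\eta(1))).$$
Since a submersion is open, Theorem 5.3 contains the necessity of these conditions at a local minimizer. Theorem 5.6 gives more.

**Corollary 5.8** *Assume (H1)–(H3), and let $(\alpha,0)$ be uniformly regular for every $\alpha\in[a,b]$. Then the sets $\mathcal A_\alpha$, $a\le\alpha\le b$, are mutually homeomorphic $\ell^2$-manifolds, and the inclusion $\mathcal A_a\subseteq\mathcal A_b$ is a homotopy equivalence.*

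*Proof.* After subdividing, we may assume that $\Phi$ is trivial over $[a,b]\times\{0\}$. The inclusion of each fiber in the total space $\{(\eta,\alpha):\eta\in\mathcal A_\alpha,\ a\le\alpha\le b\}$ is then a homotopy equivalence. On $\mathcal A_a$, the maps $\eta\mapsto(\eta,a)$ and $\eta\mapsto(\eta,b)$ are homotopic, and the conclusion follows. □

**Corollary 5.9** *Assume (H5), with $U$ convex. Let $\eta_0,\eta_1$ be joined by a continuous path of feasible controls, and let $\alpha$ be the infimum, over all such paths, of the maximum of $J$ on the path. If $\alpha>\max(J(\eta_0),J(\eta_1))$, then some $\eta\in\mathcal A_\alpha$ satisfies the PMP, with either $J(\eta)=\alpha$ or $\pi_0=0$.*

*Proof.* Otherwise $(\alpha,0)$ is uniformly regular, by Proposition 5.7. For small $\delta>0$, the inclusion $\mathcal A_{\alpha-\delta}\subseteq\mathcal A_{\alpha+\delta}$ is then a homotopy equivalence. But $\eta_0$ and $\eta_1$ lie in different path components of the first set, and in the same path component of the second. □

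### 5.4 A bang-bang theorem up to homeomorphism

**Theorem 5.10** *Assume (H4) and (H5), and suppose that no extremal of the system with control set $\operatorname{co}U$ has value $y$. Then the $U$-valued controls with $F(\xi_\eta(1))\in C+y$, and the $\operatorname{co}U$-valued controls with the same property, form homeomorphic $\ell^2$-manifolds.*

*Proof.* By Proposition 5.7 and Theorem 5.6, both constraint maps are trivial over a ball $V$ about $y$. Let $Y\subseteq Y^{\rm co}$ be the two preimages of $V$. Each deformation retracts onto its fiber over $y$. By (T4), it suffices to show that $Y\subseteq Y^{\rm co}$ is a weak homotopy equivalence.

Let $s\mapsto(\eta_s,c_s)$ map a closed disc continuously into $Y^{\rm co}$, and its boundary into $Y$. We deform it into $Y$, keeping the boundary in $Y$.

The $\operatorname{co}U$-valued controls form a compact set for the norm $\|\eta\|_w=\max_t|\int_0^t\eta|$. For this norm the endpoint map is continuous, and the $U$-valued controls are dense. So there is $\delta>0$ such that $(\eta,c_s)\in Y^{\rm co}$ whenever $\|\eta-\eta_s\|_w<2\delta$. Choose a finite partition of unity $\{\varphi_i\}$ on the disc and $U$-valued controls $\eta^i$, with $\|\eta^i-\eta_s\|_w<\delta$ on $\operatorname{supp}\varphi_i$.

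For $\tau\in[0,1]$, divide the time interval into $M$ equal parts. On each part, use the controls $\eta_s,\eta^1,\eta^2,\dots$ successively, in the proportions $1-\tau,\tau\varphi_1(s),\tau\varphi_2(s),\dots$. The resulting control $\eta_{s,\tau}$ is continuous in $(s,\tau)$. Since $\{\eta_s\}$ is compact in $L^1$, for large $M$ we have
$$\Big\|\eta_{s,\tau}-(1-\tau)\eta_s-\tau\sum_i\varphi_i(s)\eta^i\Big\|_w<\delta\qquad\text{for all }(s,\tau).$$
Hence $(\eta_{s,\tau},c_s)\in Y^{\rm co}$. This point belongs to $Y$ when $\tau=1$, and also when $s$ is on the boundary of the disc. □
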